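# Signed Sums Give a Short Proof of the $(d+\tau)$ Rate for Gradient-Free Optimization with Markovian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prokhorov, Chebykin, Gasnikov and Beznosikov studied smooth strongly convex minimization from function values corrupted by Markovian noise. They showed that the mixing time $\tau$ enters the oracle complexity only through $d+\tau$, where $d$ is the dimension. We give a short, self-contained proof of their theorem, for the same algorithm and assumptions and for every batch size. The multilevel gradient estimator is a rescaled sum of samples with coefficients $0$ and $\pm1$. One expansion of a square therefore controls both its variance and its bias, for one-point and two-point feedback together. We also derive their lower bounds from a single family of chains, with uniformly bounded noise and no logarithmic loss.

## 1 Introduction

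In reinforcement learning and in distributed optimization, the randomness seen by an optimizer often comes from one trajectory of a Markov chain. For gradient methods, this multiplies the stochastic part of the complexity by the mixing time $\tau$ [2, 3]. If only function values are available, the dimension $d$ appears as a factor too, even under independent noise [4, 5].

Prokhorov, Chebykin, Gasnikov and Beznosikov [1] discovered that these two costs add instead of multiplying. Their proof uses a separate series of estimates for each type of feedback, and it imports three lemmas from [3]. This paper proves the same result using only Taylor's formula, the divergence theorem and elementary inequalities.

### 1.1 Related works

$\diamond$ **Zero-order methods.** A finite difference along a random direction is an unbiased gradient estimate for a smoothed objective [6, 7]. See [8] for the smooth strongly convex case. Duchi et al. [5] showed that querying one noise sample along several directions reduces the variance. The analysis in [1] adapts their variance decomposition to Markov chains.

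$\diamond$ **Markovian first-order methods.** Dorfman and Levy [9] brought multilevel Monte Carlo (MLMC) estimators [10, 11] to Markovian optimization. Beznosikov et al. [3] combined them with an accelerated scheme of the type in [12, 13]. Their variance lemma, on which [1] relies, is proved with a pseudo-spectral gap and a maximal coupling. In [1, 3, 9], and in the more recent work [14], the MLMC variance is estimated level by level.

$\diamond$ **Borrowed ideas.** The algorithm and the rates are those of [1]. The potential function comes from [3], and the algebra in our Lemma 4 also underlies Lemmas 5 and 6 there. Bounding the MLMC bias by Jensen's inequality follows [9]. Covariance bounds for uniformly mixing sequences are classical [15]. Coefficients $\pm1$ appear in an informal example in [1, Section 2.1], but the proofs there do not use them.

### 1.2 Our contribution

$\diamond$ **One estimate for the noise.** We bound the second moment of an arbitrary signed sum of samples, from any initial state. The diagonal terms give $d$ and the off-diagonal terms give $\tau$. The MLMC estimator is itself such a sum, so its levels need no separate analysis.

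$\diamond$ **One proof for both oracles.** After Lemma 1, the convergence analysis sees the oracle only through one number $\sigma$. The complete proof of the main theorem is Appendix B. Table 1 shows what it replaces.

$\diamond$ **Lower bounds without clipping.** An independent short argument proves the lower bounds of [1] directly under the bounded-noise assumptions.

We do not treat the non-smooth extensions in the appendix of [1].

**Table 1: The two proofs.**

| Step | In [1] | Here |
|---|---|---|
| Finite differences | Lemmas 5 and 5′, fifteen inequalities | Two inequalities for one sample (Lemma 1) |
| Markov dependence | Lemma 3, based on the spectral and coupling argument of [3] | Expansion of a square (Lemma 2) |
| MLMC | Lemmas 7 and 7′, level by level | A special case of that expansion (Lemma 3) |
| Acceleration | Two lemmas quoted from [3], combined in Section D.4 | One direct computation (Lemma 4) |
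| Stepsize | A tuning lemma with restarts | An explicit formula |
| Lower bounds | Four separate bounds, then clipping | One family of chains |

**Notation.** The vectors $e$ and $u$ are uniform on the Euclidean unit sphere and unit ball of $\mathbb R^d$, respectively. The smoothed objective is $f_t(x)=\mathbb E_u f(x+tu)$. The symbol $\lesssim$ hides a universal constant. As in [1], $\tilde{\mathcal O}$ hides logarithmic factors and refers to $\varepsilon\to0$, and upper bounds count oracle calls in expectation.

## 2 Main results

The problem is
$$
\min_{x\in\mathbb R^d} f(x):=\mathbb E_{Z\sim\pi}F(x,Z),
$$
and $x^*$ denotes its solution. The assumptions are those of [1]. Primed assumptions replace unprimed ones for two-point feedback.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz.

**Assumption 1′.** The gradient of $F(\cdot,z)$ is $L$-Lipschitz for every $z$. This implies Assumption 1.

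**Assumption 2.** The function $f$ is $\mu$-strongly convex.

**Assumption 3.** The noise $(Z_i)$ is a stationary Markov chain with kernel $\mathrm Q$ and invariant law $\pi$. With $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$,
$$
\mathrm{TV}\big(\mathrm Q^k(z,\cdot),\mathrm Q^k(z',\cdot)\big)\le 4^{-\lfloor k/\tau\rfloor}\qquad\text{for all }z,z',k.
$$

**Assumption 4.** For all $x$ and $z$, $\mathbb E_\pi F(x,Z)=f(x)$ and $|F(x,z)-f(x)|\le\sigma_1$.

**Assumption 4′.** For all $x$ and $z$, $\mathbb E_\pi\nabla F(x,Z)=\nabla f(x)$ and $\|\nabla F(x,z)-\nabla f(x)\|\le\sigma_2$.

A one-point call returns one value of $F(\cdot,Z_i)$, and a two-point call returns two. The chain makes one step after each call.

### 2.1 Batching technique

One sample of the gradient at $x$ is
$$
\hat g(x,W,e)=d\,\frac{F(x+te,Z^+)-F(x-te,Z^-)}{2t}\,e,\qquad W=(Z^+,Z^-).
$$
For one-point feedback, $Z^+$ and $Z^-$ are consecutive states. For two-point feedback they are the same state. Put
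$$
\sigma^2=\begin{cases}d\sigma_1^2/t^2&\text{(one-point)},\\ \sigma_2^2&\text{(two-point)},\end{cases}
\qquad
\nu=(d+\tau)\sigma^2+d^2L^2t^2 .
$$

Lemmas 1–3 hold under either set of assumptions, for every fixed $x$ and **every initial distribution** of the chain. The first says that averaging over the direction saves a factor $d$ in the squared noise.

**Lemma 1 (one sample).** Let $\xi=\hat g(x,W,e)-\nabla f_t(x)$ and $\bar\xi(W)=\mathbb E_e\xi$. Then $\bar\xi$ has mean zero under the stationary law of $W$. Moreover, for every $W$,
$$
\|\bar\xi(W)\|^2\le\sigma^2,\qquad
\mathbb E_e\|\xi\|^2\le 2d\|\nabla f_t(x)\|^2+4d\sigma^2+9d^2L^2t^2 .
$$

Let $\hat g_i=\hat g(x,W_i,e_i)$ be successive samples. The directions $e_i$ are independent of one another and of the chain. Write $\xi_i=\hat g_i-\nabla f_t(x)$.

**Lemma 2 (signed sums).** For all deterministic $c_1,\dots,c_n\in[-1,1]$,
$$
\mathbb E\Big\|\sum_{i=1}^n c_i\xi_i\Big\|^2\le nV,\qquad\text{where } V=2d\|\nabla f_t(x)\|^2+9\nu .
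$$

We now recall the estimator of [1]. Given $B\in\mathbb N$ and $M\ge2$, set $m=\lfloor\log_2M\rfloor$ and $l=(m+1)B$. Draw an independent level $J$ with $\mathbb P(J=j)=2^{-j}$ for $j\ge1$. With $\hat g_{rd}[n]=\frac1n\sum_{i\le n}\hat g_i$, define
$$
\hat g_{ml}(x)=\hat g_{rd}[l]+\begin{cases}2^J\big(\hat g_{rd}[2^Jl]-\hat g_{rd}[2^{J-1}l]\big),&J\le m,\\0,&J>m.\end{cases}\tag{1}
$$

**Lemma 3 (MLMC).** The estimator (1) uses at most $(m+1)^2B$ samples in expectation, and
$$
\mathbb E\|\hat g_{ml}(x)-\nabla f_t(x)\|^2\le\frac VB,\qquad
\|\mathbb E\hat g_{ml}(x)-\nabla f_t(x)\|^2\le\frac V{MB}.
$$

### 2.2 Algorithm

The free parameters are $\gamma\in(0,\frac3{4L}]$, $t>0$, $p\in(0,1]$ and $B\in\mathbb N$. They determine
$$
\beta=\sqrt{\frac{4p^2\mu\gamma}3},\qquad \eta=\sqrt{\frac3{\mu\gamma}},\qquad
\theta=\frac{p\eta^{-1}-1}{\beta p\eta^{-1}-1},\qquad M=\frac1p+\frac2\beta .
$$

**Algorithm 1** (from [1]). Start from $x_f^0=x^0$. For $k=0,\dots,N-1$, set
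$$
\begin{aligned}
x_g^k&=\theta x_f^k+(1-\theta)x^k,\\
x_f^{k+1}&=x_g^k-p\gamma\hat g^k,\qquad\text{where }\hat g^k=\hat g_{ml}(x_g^k),\\
x^{k+1}&=\eta x_f^{k+1}+(p-\eta)x_f^k+(1-p)\big[(1-\beta)x^k+\beta x_g^k\big].
\end{aligned}
$$
Each iteration draws a new level and new directions, and continues along the same trajectory of the chain.

The following two statements are the main theorem of [1].

**Theorem 1.** Under Assumptions 1–4, for every $\varepsilon>0$ and $B\in\mathbb N$ there are $\gamma,t,p$ with which Algorithm 1 reaches $\mathbb E\|x^N-x^*\|^2\le\varepsilon$ using
$$
B\cdot\tilde{\mathcal O}\left(\max\Big[1,\frac dB\Big]\sqrt{\frac L\mu}\log\frac1\varepsilon+\frac{Ld(d+\tau)\sigma_1^2}{B\mu^3\varepsilon^2}\right)\quad\text{one-point calls}.
$$

**Theorem 1′.** Under Assumptions 1′, 2, 3 and 4′, the same holds with
$$
B\cdot\tilde{\mathcal O}\left(\max\Big[1,\frac dB\Big]\sqrt{\frac L\mu}\log\frac1\varepsilon+\frac{(d+\tau)\sigma_2^2}{B\mu^2\varepsilon}\right)\quad\text{two-point calls}.
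$$

**Remark.** The proof makes the logarithms explicit. Define
$$
r^k=\|x^k-x^*\|^2+\tfrac6\mu\big(f(x_f^k)-f(x^*)\big),
$$
and let $K$ be the expression inside $\tilde{\mathcal O}$ without the factor $\log\frac1\varepsilon$. For $\varepsilon\le r^0$ we obtain
$$
N\lesssim K\log\frac{3r^0}\varepsilon,\qquad
\mathbb E[\text{number of calls}]\lesssim BN\log^2(2K).\tag{2}
$$
For two-point feedback there is no further restriction on $\varepsilon$. For one-point feedback in the range $0<\sigma_1<\mu\varepsilon$, one must add $d^2L/(B\mu)$ to $K$. The same $\varepsilon$-independent term arises in [1, Section D.4], where it is absorbed into $\tilde{\mathcal O}$.

### 2.3 Lower bounds

**Theorem 2.** Let $\mu,\sigma_1,\sigma_2>0$ and $T\ge d^2(d+\tau)$. Consider any randomized algorithm that makes at most $T$ calls and returns $\hat x$. For one-point feedback, there is a problem satisfying Assumptions 1–4 with $L=3\mu$ on which
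$$
\mathbb E\|\hat x-x^*\|^2\gtrsim\frac{\sigma_1\sqrt{d(d+\tau)}}{\mu\sqrt T}.
$$
For two-point feedback, there is a problem satisfying Assumptions 1′, 2, 3 and 4′ with $L=\mu$ on which
$$
\mathbb E\|\hat x-x^*\|^2\gtrsim\frac{(d+\tau)\sigma_2^2}{\mu^2T}.
$$
Hence, as $\varepsilon\to0$, accuracy $\varepsilon$ requires $\Omega\big(\frac{d(d+\tau)\sigma_1^2}{\mu^2\varepsilon^2}\big)$ one-point calls or $\Omega\big(\frac{(d+\tau)\sigma_2^2}{\mu^2\varepsilon}\big)$ two-point calls.

**Discussion.** These are the rates of [1, Theorem 2]. There they are proved with Gaussian noise and transferred to bounded noise by clipping, at a logarithmic cost. As in [1], the one-point upper and lower bounds differ by a factor $L/\mu$.

Our proof keeps the lazy chain of [1], Assouad's method as used in [4, 5], and the idea of a bounded separable perturbation of a quadratic [4, 8]. It replaces Gaussian noise by a tilted uniform law on the sphere. The sign identity (12) is classical and is familiar from one-bit compressed sensing [16].

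## References

[1] B. Prokhorov, S. Chebykin, A. Gasnikov, A. Beznosikov. Gradient-free approaches is a key to an efficient interaction with Markovian stochasticity. arXiv:2601.01160, 2026.

[2] J. Duchi, A. Agarwal, M. Johansson, M. Jordan. Ergodic mirror descent. *SIAM J. Optim.*, 2012.

[3] A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. *NeurIPS*, 2023.

[4] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

[5] J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.

[6] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[7] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

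[8] A. Akhavan, M. Pontil, A. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *NeurIPS*, 2020.

[9] R. Dorfman, K. Y. Levy. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*, 2022.

[10] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[11] J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

[12] Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 2012.

[13] S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.

[14] Z. Peng. Variance-reduced conditional gradient methods under Markovian sampling for nonconvex composite optimization. arXiv:2607.25785, 2026.

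[15] I. Ibragimov. Some limit theorems for stationary processes. *Theory Probab. Appl.*, 1962.

[16] Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inf. Theory*, 2013.

[17] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Appendix overview

Appendix B contains the entire proof of Theorems 1 and 1′ and uses nothing from later sections. Appendix C adds the adversarial error considered in the appendix of [1]. Appendix D proves Theorem 2, using the information inequalities stated in Appendix E.

## B Proofs of the one-point and two-point results

### B.1 Properties of the smoothed function

By symmetry, $\mathbb E\langle s,e\rangle^2=\|s\|^2/d$ for every $s\in\mathbb R^d$. Pairing with a unit vector and applying Cauchy–Schwarz gives, for any bounded scalar function $\zeta$,
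$$
\|\mathbb E_e[d\,\zeta(e)\,e]\|\le\sqrt d\,\sup|\zeta|.\tag{3}
$$
For $\varphi\in C^1$, the divergence theorem and the symmetry $e\mapsto-e$ give
$$
\mathbb E_e\Big[d\,\frac{\varphi(x+te)-\varphi(x-te)}{2t}\,e\Big]=\mathbb E_u\nabla\varphi(x+tu).\tag{4}
$$
If $\nabla\varphi$ is $L$-Lipschitz, Taylor's formula gives
$$
\Big|\frac{\varphi(x+te)-\varphi(x-te)}{2t}-\langle\nabla\varphi(x),e\rangle\Big|\le\frac{Lt}2.\tag{5}
$$
The function $f_t$ is an average of translates of $f$, so it is $L$-smooth and $\mu$-strongly convex. The shifts have mean zero and length at most $t$. Hence, by convexity and smoothness,
$$
0\le f_t-f\le\frac{Lt^2}2,\qquad\|\nabla f_t-\nabla f\|\le Lt.\tag{6}
$$

### B.2 Inequalities for the gradient estimators

In this subsection, $v=\nabla f_t(x)$.

**Proof of Lemma 1.** Let $h=F-f$. By (4) applied to $f$,
$$
\bar\xi(W)=\mathbb E_e\Big[d\,\frac{h(x+te,Z^+)-h(x-te,Z^-)}{2t}\,e\Big].
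$$
This has stationary mean zero because $\mathbb E_\pi h(\cdot,Z)=0$. Its norm is at most $\sigma$: use (3) for one-point feedback, and (4) with $\varphi=h(\cdot,Z^+)$ for two-point feedback.

Next write $\hat g=d(\langle v,e\rangle+\rho)e$, where $\rho$ is a scalar. Apply (5) to $f$ in the one-point case and to $F(\cdot,Z^+)$ in the two-point case. Together with (6), this gives
$$
|\rho|\le\tfrac32Lt+\begin{cases}\sigma_1/t&\text{(one-point)},\\ |\langle\nabla h(x,Z^+),e\rangle|&\text{(two-point)}.\end{cases}
$$
In both cases $\mathbb E_e\rho^2\le\frac92L^2t^2+2\sigma^2/d$. Since $\mathbb E_e\|d\langle v,e\rangle e-v\|^2=(d-1)\|v\|^2$,
$$
\mathbb E_e\|\xi\|^2\le2d\|v\|^2+2d^2\,\mathbb E_e\rho^2\le2d\|v\|^2+4d\sigma^2+9d^2L^2t^2.\qquad\square
$$

**Proof of Lemma 2.** Let $i<j$. The state $Z_j^+$ comes at least $j-i$ steps after $Z_i^-$. By Assumption 3, its law given $W_i$ is within $4^{-\lfloor(j-i)/\tau\rfloor}$ of $\pi$ in total variation. The pair $W_j$ is generated from $Z_j^+$ by a fixed kernel, so its conditional law is at least as close to stationarity.

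Integrating out the independent directions $e_i,e_j$ and using Lemma 1, we get
$$
|\mathbb E\langle\xi_i,\xi_j\rangle|
=\big|\mathbb E\big\langle\bar\xi(W_i),\,\mathbb E[\bar\xi(W_j)\mid W_i]\big\rangle\big|
\le2\sigma^2\,4^{-\lfloor(j-i)/\tau\rfloor}.
$$
Now expand the square. Lemma 1 bounds the diagonal terms, and $\sum_{k\ge1}4^{-\lfloor k/\tau\rfloor}\le4\tau/3$. Therefore
$$
\mathbb E\Big\|\sum_{i=1}^n c_i\xi_i\Big\|^2
\le n\big(2d\|v\|^2+4d\sigma^2+9d^2L^2t^2\big)+\tfrac{16}3n\tau\sigma^2\le nV.\qquad\square
$$

**Proof of Lemma 3.** The number of samples is $n=2^Jl$ if $J\le m$, and $n=l$ otherwise. Thus
$$
\mathbb En\le(m+1)l=(m+1)^2B=l^2/B .
$$
If $J>m$, then $l\hat g_{ml}=\sum_{i\le l}\hat g_i$. If $J\le m$, then (1) reads
$$
l\hat g_{ml}=\sum_{i\le l}\hat g_i+\sum_{i\le n}\hat g_i-2\sum_{i\le n/2}\hat g_i
=\sum_{n/2<i\le n}\hat g_i-\sum_{l<i\le n/2}\hat g_i .
$$
In both cases the coefficients $c_i$ lie in $\{0,\pm1\}$, depend only on $J$, and sum to $l$. So $\hat g_{ml}-v=\frac1l\sum_{i\le n}c_i\xi_i$. Lemma 2, applied conditionally on $J$, gives
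$$
\mathbb E\|\hat g_{ml}-v\|^2\le\frac{V\,\mathbb En}{l^2}\le\frac VB .
$$
Averaging (1) over $J$ telescopes to $\mathbb E\hat g_{ml}=\mathbb E\hat g_{rd}[2^ml]$. By Jensen's inequality and Lemma 2, the squared bias is at most $V/(2^ml)$. Finally, $2^ml\ge\frac M2\cdot2B=MB$. $\square$

### B.3 One step of the algorithm

Put $a=p\sqrt{\mu\gamma/3}$. Since $\mu\gamma\le3/4$, we have $a\le p/2\le1/2$. The parameters satisfy
$$
\beta=2a,\qquad\eta=\frac pa,\qquad\theta=\frac{1-a}{1-2a^2},\qquad p^2\gamma=\frac{3a^2}\mu,\qquad M=\frac1p+\frac1a.\tag{7}
$$
Let $\mathbb E_k$ denote expectation given all states, directions and levels used before iteration $k$. Define
$$
\Phi_k=f_t(x_f^k)-f_t(x^*)+\frac\mu6\|x^k-x^*\|^2 .
$$
The argument does not require $x^*$ to minimize $f_t$.

**Lemma 4.** Let $v=\nabla f_t(x_g^k)$ and $R_k=\mathbb E_k\|\hat g^k\|^2+\frac M2\|\mathbb E_k\hat g^k-v\|^2$. Then
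$$
\mathbb E_k\Phi_{k+1}\le(1-a)\Phi_k-\frac{p\gamma}2\|v\|^2+p^2\gamma R_k .
$$

**Proof.** Write $y=x_g^k$, $g=\hat g^k$, $b=\mathbb E_kg-v$ and $w=(1-2a)x^k+2ay$. Multiplying the first line of Algorithm 1 by $1-2a^2$ gives $y=(1-a)x_f^k+aw$. Hence $\eta y+(p-\eta)x_f^k=pw$, and the other two lines become
$$
x_f^{k+1}=y-p\gamma g,\qquad x^{k+1}=w-\frac{3a}\mu g .
$$

Normalize so that $x^*=0$ and $f_t(0)=0$. Smoothness, $L\gamma\le1$ and (7) give
$$
f_t(x_f^{k+1})\le f_t(y)-p\gamma\langle v,g\rangle+\frac{p^2\gamma}2\|g\|^2,
$$
$$
\frac\mu6\|x^{k+1}\|^2=\frac\mu6\|w\|^2-a\langle g,w\rangle+\frac{p^2\gamma}2\|g\|^2 .
$$
Add these and take $\mathbb E_k$. The two terms containing $b$ satisfy
$$
-p\gamma\langle v,b\rangle\le\frac{p\gamma}2\big(\|v\|^2+\|b\|^2\big),\qquad
-a\langle b,w\rangle\le\frac{a\mu}6\|w\|^2+\frac{3a}{2\mu}\|b\|^2 .
$$
By (7), $\frac{p\gamma}2+\frac{3a}{2\mu}=p^2\gamma\frac M2$. Therefore
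$$
\mathbb E_k\Phi_{k+1}\le\Big[f_t(y)-a\langle v,w\rangle+(1+a)\frac\mu6\|w\|^2\Big]-\frac{p\gamma}2\|v\|^2+p^2\gamma R_k .
$$

It remains to bound the bracket by $(1-a)\Phi_k$. Since $aw=(1-a)(y-x_f^k)+ay$, strong convexity gives
$$
\begin{aligned}
f_t(y)-a\langle v,w\rangle&=(1-a)\big[f_t(y)+\langle v,x_f^k-y\rangle\big]+a\big[f_t(y)-\langle v,y\rangle\big]\\
&\le(1-a)f_t(x_f^k)-\frac{a\mu}2\|y\|^2 .
\end{aligned}
$$
Convexity of the squared norm and $a\le1/2$ give
$$
(1+a)\|w\|^2\le(1+a)\big[(1-2a)\|x^k\|^2+2a\|y\|^2\big]\le(1-a)\|x^k\|^2+3a\|y\|^2 .
$$
Multiply the last inequality by $\mu/6$ and add it to the previous one. The terms in $\|y\|^2$ cancel. $\square$

### B.4 Proof of Theorems 1 and 1′

**Theorem 3 (explicit error bound).** Under either set of assumptions, if $p\le\frac B{10(B+d)}$, then
$$
\mathbb Er^N\le\exp(-aN)\,r^0+\frac{405\,a\nu}{B\mu^2}+\frac{6Lt^2}\mu.\tag{8}
$$

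**Proof.** The number of states consumed before iteration $k$ depends only on the levels, which are independent of the chain. Given the past, the remaining states therefore form a Markov chain with kernel $\mathrm Q$, and $x_g^k$ is fixed. So Lemma 3 applies under $\mathbb E_k$, and
$$
R_k\le2\|v\|^2+\frac{5V}{2B}=\Big(2+\frac{5d}B\Big)\|v\|^2+\frac{45\nu}{2B}.\tag{9}
$$
Since $p(2+5d/B)\le1/2$, the negative term in Lemma 4 absorbs the term in $\|v\|^2$. Hence
$$
\mathbb E\Phi_{k+1}\le(1-a)\,\mathbb E\Phi_k+\frac{3a^2}\mu\cdot\frac{45\nu}{2B}.
$$
Summing the geometric series gives
$$
\frac6\mu\,\mathbb E\Phi_N\le(1-a)^N\,\frac6\mu\Phi_0+\frac{405\,a\nu}{B\mu^2}.
$$
By (6), $|\frac6\mu\Phi_k-r^k|\le3Lt^2/\mu$. Using this for $k=0$ and $k=N$ proves (8). $\square$

**Proof of Theorems 1 and 1′.** We may assume $\varepsilon\le r^0$. For any $t$ with $t^2\le\mu\varepsilon/(18L)$, choose
$$
p=\frac B{10(B+d)},\qquad
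a=\min\Big\{\frac p2\sqrt{\frac\mu L},\ \frac{B\mu^2\varepsilon}{1215\,\nu}\Big\},\qquad
N=\Big\lceil\frac1a\ln\frac{3r^0}\varepsilon\Big\rceil .
$$
The corresponding stepsize $\gamma=3a^2/(p^2\mu)$ is at most $3/(4L)$. Each term of (8) is at most $\varepsilon/3$, so $\mathbb E\|x^N-x^*\|^2\le\varepsilon$.

A sample costs at most two calls, and $M\le2/a$. By Lemma 3, the expected number of calls is at most $2BN\log_2^2(4/a)$. Thus (2) follows once $1/a\lesssim K$. We have
$$
\frac1a\lesssim\max\Big[1,\frac dB\Big]\sqrt{\frac L\mu}+\frac{(d+\tau)\sigma^2}{B\mu^2\varepsilon}+\frac{d^2L^2t^2}{B\mu^2\varepsilon},\tag{10}
$$
and it remains to choose $t$.

* *Two-point feedback, or one-point feedback with $\sigma_1=0$.* Here $\sigma$ does not depend on $t$. Take $t^2=\mu^2\varepsilon/(18d^2L^2)$. The last term of (10) is at most $1$, and the first two sum to $K$.

* *One-point feedback with $\sigma_1>0$.* Take $t^2=\mu\varepsilon/(18L)$. The last two terms of (10) become
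$$
\frac{18Ld(d+\tau)\sigma_1^2}{B\mu^3\varepsilon^2}+\frac{d^2L}{18B\mu}.
$$
The first dominates as soon as $\varepsilon\le\sigma_1/\mu$.

This proves both theorems and the remark following them. $\square$

## C Adversarial noise

The appendix of [1] also allows a deterministic error in the oracle. The proof above covers this with one modification.

**Theorem 4.** Suppose the oracle returns $F(x,Z)+\Delta(x)$, where $\Delta(\cdot)$ is a fixed measurable function with $|\Delta(x)|\le\Delta$. Under either set of assumptions, if $p\le\frac B{40(B+d)}$, then
$$
\mathbb Er^N\le\exp(-aN)\,r^0+\frac{1620\,a\nu}{B\mu^2}+\frac{6Lt^2}\mu+\frac{54\,d\Delta^2}{\mu^2t^2}.\tag{11}
$$

**Proof.** Each sample gains a term $\chi(e)$ with $\|\chi\|\le d\Delta/t$. By (3), its mean $\bar\chi$ satisfies $\|\bar\chi\|^2\le d\Delta^2/t^2$.

Replacing $\xi$ by $\xi+\chi-\bar\chi$ leaves $\bar\xi$ unchanged. The new second moment is at most $2\mathbb E_e\|\xi\|^2+2d^2\Delta^2/t^2$. So Lemmas 2 and 3 hold for the samples shifted by $-\bar\chi$, with $V'=2V+2d^2\Delta^2/t^2$ in place of $V$. Instead of (9) we get
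$$
R_k\le4\|v\|^2+\frac{5V'}B+(2+M)\|\bar\chi\|^2
\le\Big(4+\frac{20d}B\Big)\|v\|^2+\frac{90\nu}B+\frac{2Md\Delta^2}{t^2},
$$
where we used $M\ge1/p\ge2+10d/B$. Now $p(4+20d/B)\le1/2$ and $aM\le3/2$, so the proof of Theorem 3 gives (11). $\square$

With $t^2$ of order $\mu\varepsilon/L$, the tolerated error is $\Delta\lesssim\varepsilon\mu^{3/2}/\sqrt{dL}$. This exceeds the threshold in [1] by a factor $\sqrt d$. The gain comes from (3), a type of bias bound known from approximately convex optimization [17].

## D Lower bounds

**Proof of Theorem 2.** Put $D=\max(d,\tau)$ and $\alpha=\sqrt{dD/(48T)}$. The condition on $T$ ensures $\alpha\sqrt d\le1/2$.

*The chains.* Let $\lambda$ be the uniform law on the unit sphere. For $\omega\in\{\pm1\}^d$, define
$$
\pi_\omega(\mathrm dz)=\big(1+\alpha\langle\omega,z\rangle\big)\lambda(\mathrm dz).
$$
The density is at least $1/2$, and the mean of $\pi_\omega$ is $\alpha\omega/d$.

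The chain starts from $\pi_\omega$. At each step it is redrawn from $\pi_\omega$ with probability $q$, and otherwise stays in place. Take $q=1$ if $\tau\le d$, and $q=2/\tau$ if $\tau>d$. Since $(1-q)^\tau\le1/4$, Assumption 3 holds.

*The two-point oracle.* Let
$$
F(x,z)=\frac\mu2\|x\|^2-\frac{\sigma_2}2\langle x,z\rangle .
$$
Assumptions 1′, 2 and 4′ hold with $L=\mu$. The minimizer is $\rho\omega$ with $\rho=\sigma_2\alpha/(2d\mu)$. Thus $d\rho^2\gtrsim D\sigma_2^2/(\mu^2T)$.

*The one-point oracle.* Rotation invariance gives, for every $s\in\mathbb R^d$,
$$
\mathbb E_\lambda\big[\|s\|\operatorname{sign}\langle s,z\rangle\,z\big]=c_d\,s,\qquad c_d=\mathbb E_\lambda|z_1|.\tag{12}
$$
A standard Gaussian vector $\zeta$ satisfies $\mathbb E|\zeta_1|=c_d\,\mathbb E\|\zeta\|\le c_d\sqrt d$, so $c_d\gtrsim1/\sqrt d$. Put $\delta^2=\sigma_1\alpha c_d/(2\mu\sqrt d)$ and $S(x)=(\sin(x_i/\delta))_{i\le d}$. Let
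$$
F(x,z)=\mu\|x\|^2-\frac{\sigma_1}{2\sqrt d}\,\|S(x)\|\operatorname{sign}\langle S(x),z\rangle .
$$
The second term is at most $\sigma_1/2$ in absolute value, so Assumption 4 holds. By (12), the objective under $\pi_\omega$ is
$$
f_\omega(x)=\mu\sum_{i=1}^d\big(x_i^2-\delta^2\omega_i\sin(x_i/\delta)\big).
$$
Its Hessian lies between $\mu I$ and $3\mu I$. Its minimizer is $\rho\omega$ with $\rho=s_0\delta$, where $s_0>0$ solves $2s_0=\cos s_0$. Thus $d\rho^2\gtrsim\sigma_1\alpha/\mu\gtrsim\sigma_1\sqrt{dD}/(\mu\sqrt T)$.

For both oracles, it now suffices to find $\omega$ with $\mathbb E_\omega\|\hat x-\rho\omega\|^2\ge d\rho^2/4$.

*The observations.* We give the algorithm extra information. It learns when the chain is redrawn, and for each fresh state $z$ it sees an orthogonal projection $Pz$.

* If $\tau\le d$, then $P$ projects onto the span of $S(x)$ or of the two query points.
* If $\tau>d$, then $P=I$.

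These observations determine the oracle's answers, because $F$ does not depend on $\omega$. Each $P$ is chosen before its $z$ is drawn. The expected sum of the ranks is at most $2T$ in the first case and $d(1+2T/\tau)$ in the second. In both cases it is at most $3dT/D$.

*The information bound.* By reflection symmetry, $\mathbb E_\lambda[z\mid Pz]=Pz$. So the law of $Pz$ under $\pi_\omega$ has density $1+\alpha\langle\omega,Pz\rangle\ge1/2$ with respect to its law under $\lambda$.

Let $\omega^i$ be $\omega$ with its $i$-th sign reversed. By Fact 1, the divergence between the laws of $Pz$ under $\omega$ and $\omega^i$ is at most
$$
2\,\mathbb E_\lambda\big(2\alpha(Pz)_i\big)^2=\frac{8\alpha^2P_{ii}}d .
$$
Let $\mathbb P_\omega$ be the joint law of the observations and the algorithm's internal randomness. The redraw times and the internal randomness have laws independent of $\omega$. Since $\sum_iP_{ii}=\operatorname{rank}P$, Fact 2 gives
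$$
\sum_{i=1}^d\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^i})\le\frac{8\alpha^2}d\cdot\frac{3dT}D=\frac d2 .
$$
By Fact 1 and Cauchy–Schwarz, $\sum_i\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^i})\le d/2$.

*Conclusion.* Let $\hat\omega_i$ be the sign of $\hat x_i$, taken to be $1$ when $\hat x_i=0$. Then
$$
\mathbb P_\omega(\hat\omega_i\ne\omega_i)+\mathbb P_{\omega^i}(\hat\omega_i\ne-\omega_i)\ge1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^i}).
$$
Sum over $i$ and average over $\omega$. The average expected number of wrong signs is at least $d/4$, so the same holds for some $\omega$. Each wrong sign contributes at least $\rho^2$ to $\|\hat x-\rho\omega\|^2$. $\square$

## E Basic facts

These standard facts are used only in Appendix D.

**Fact 1** ([18, Section 2.4]). If probability laws $\mathbb P$ and $\mathbb P'$ have densities $\varphi$ and $\varphi'>0$ with respect to a common measure, then
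$$
2\,\mathrm{TV}(\mathbb P,\mathbb P')^2\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\int\frac{(\varphi-\varphi')^2}{\varphi'} .
$$

**Fact 2** (chain rule). For two laws of a sequence $(Y_1,\dots,Y_n)$,
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=\sum_{k=1}^n\mathbb E_{\mathbb P}\,\mathrm{KL}\big(\mathbb P_{Y_k\mid Y_1,\dots,Y_{k-1}}\,\big\|\,\mathbb P'_{Y_k\mid Y_1,\dots,Y_{k-1}}\big).
$$
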